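# Convergence of the shifted DFP method with vanishing shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

On uniformly convex $C^2$ functions with bounded Hessian, the shifted DFP method of Vlček and Lukšan converges under the Wolfe line search if its relative shifts $\mu_k$ stay away from 0 and 1. The classical DFP method, which is the case $\mu_k=0$, can fail. We determine how fast the shift may be removed. For the identity starting matrix and $N\ge2$ variables, a nonincreasing sequence $\mu_k\in[0,1)$ guarantees convergence on this class if and only if $\sum\mu_k=\infty$. For $N=2$, monotonicity can be replaced by $\sup\mu_k<1$. If $\mu_k$ decreases to zero, the worst-case error after $k$ steps is $\exp(-\Theta(\mu_1+\dots+\mu_k))$, up to a constant factor. For $\mu_k=\mu_1k^{-p}>0$, Hölder continuous Hessians and line searches that prefer the unit step, the convergence is R-superlinear if $0<p<1$, can be only polynomial if $p=1$, and can fail if $p>1$.

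**Keywords**

Unconstrained minimization, shifted variable metric methods, DFP method, global convergence, superlinear convergence

## 1 Introduction

This report concerns the DFP member of the family of shifted variable metric (VM) line search methods [9], [10], [11]. To minimize $f:\mathcal R^N\to\mathcal R$, such a method computes points $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $k\ge1$. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the stepsize $t_k>0$ has to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k,\tag{1.1}$$

where $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. Writing $y_k=g_{k+1}-g_k$, the direction is given by

$$d_k=-H_kg_k,\qquad H_k=\zeta_kI+A_k,\qquad \zeta_{k+1}=\mu_k\,s_k^Ty_k/y_k^Ty_k.\tag{1.2}$$

Here $\mu_k\in[0,1)$ is the relative shift and $A_k$ is updated by a formula of DFP type.

On uniformly convex functions, the classical DFP method converges with exact line searches [6], but it is the one member of the restricted Broyden class left out of the theorem of Byrd, Nocedal and Yuan [3] for conditions (1.1). Liu, Wang, Wen, Yuan and Zhang [5] recently showed that it can indeed fail, even when the Hessian is Hölder continuous. Vlček and Lukšan had proved that the shifted DFP method converges if $0<\underline\mu\le\mu_k\le\overline\mu<1$, see [9] and Theorem 2.7 in [10]. A related modification, which adds an adaptively sized gradient term to the DFP direction, is studied in [7].

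A shift therefore repairs the DFP method, but a permanent shift keeps disturbing the approximation of the inverse Hessian. We ask how much shift is necessary, and whether a sufficient amount still allows superlinear convergence. For nonincreasing shifts we answer the first question by a necessary and sufficient condition with matching bounds on the rate. We answer the second one affirmatively.

Section 2 contains the convergence theorems and the example showing their sharpness. Section 3 draws the consequences for the choice of $\mu_k$.

## 2 The shifted DFP method with vanishing shifts

We follow the notation of [10], with unit scaling and nonquadratic correction parameters. Index $k$ is often dropped, and $k+1$ is then written as $+$. Let

$$B=H^{-1},\quad a=y^THy,\quad \bar a=y^TAy,\quad\hat a=y^Ty,\quad b=s^Ty,\quad c=s^TBs,\quad Q=g^THg,$$

$$\sigma=\zeta_+=\mu b/\hat a,\qquad\tilde s=s-\sigma y,\qquad\tilde b=\tilde s^Ty=(1-\mu)b.$$

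The shifted DFP update is

$$A_+=D+\frac{\tilde s\tilde s^T}{\tilde b},\qquad D=A-\frac{Ayy^TA}{\bar a}.\tag{2.1}$$

We have $0\preceq D\preceq A$, $Dy=0$ and $H_+y=s$. If $b>0$, the update preserves positive definiteness. We suppose throughout that $g_k\neq0$ for all $k$, since otherwise the method terminates.

**Assumption 2.1.** *The function $f$ is of class $C^2$ and its Hessian satisfies $\underline GI\preceq G(x)\preceq\overline GI$ on $\mathcal R^N$, where $0<\underline G\le\overline G<\infty$.*

**Assumption 2.2.** *The matrix $A_1$ is positive definite, $\zeta_1\ge0$, and $0\le\mu_k\le\overline\mu<1$, $k\ge1$.*

**Assumption 2.3.** *The line search returns $t_k=1$ whenever this value satisfies (1.1).*

We denote by $x^\star$ the minimizer of $f$ and put $f^\star=f(x^\star)$, $\kappa=\overline G/\underline G$. The amount of shift used in the first $k$ iterations is measured by

$$M_k=\sum_{i=1}^k\mu_i,\qquad S_k=\sum_{j=1}^k\Big(\frac1j\sum_{i=1}^j\sqrt{\mu_i}\Big)^2.\tag{2.2}$$

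Note that $S_k\ge M_k$ if the sequence $\mu_k$ is nonincreasing.

### 2.1 Global convergence

Assumption 2.1 has the standard consequences

$$b/|s|^2,\ \hat a/b\in[\underline G,\overline G],\qquad \mu/\overline G\le\sigma\le\mu/\underline G,\qquad 2\underline G(f-f^\star)\le|g|^2\le2\overline G(f-f^\star),$$

which we use without further comment.

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. Then (1.1)–(1.2) imply*

$$\tfrac12\underline G|s|^2\le-g^Ts\le\frac b{1-\varepsilon_2},\qquad f-f_+\ge\varepsilon_1(1-\varepsilon_2)\,\zeta|g|^2\,\frac cb.\tag{2.3}$$

**Proof.** The first inequality follows from $f\ge f_+\ge f+g^Ts+\underline G|s|^2/2$, and the second from the second condition in (1.1). By (1.2), $(g^Ts)^2=cQ\ge c\,\zeta|g|^2$. Hence $-g^Ts\ge(1-\varepsilon_2)\zeta|g|^2c/b$, and the first condition in (1.1) completes the proof. □

The convergence proofs in [9], [10] use the linear growth of $\mathrm{Tr}A_k$. We retain the negative term of the trace recurrence, which gives a bound on an average.

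**Lemma 2.2.** *Let Assumptions 2.1 and 2.2 hold and let $W=\overline G\,\mathrm{Tr}A_1+\kappa/(1-\overline\mu)$. Then*

$$\sum_{i=2}^{k+1}a_i/b_i\le Wk,\qquad k\ge1.$$

**Proof.** Since $|\tilde s|^2+\sigma\tilde b=|s|^2-\sigma b$, we have $|\tilde s|^2/\tilde b+\sigma\le1/((1-\overline\mu)\underline G)$. The Schwarz inequality gives $|Ay|^2/\bar a\ge\bar a/\hat a$. Thus, by (2.1),

$$\frac{a_i}{\hat a_i}=\sigma_{i-1}+\frac{\bar a_i}{\hat a_i}\le\sigma_{i-1}+\mathrm{Tr}A_i-\mathrm{Tr}D_i\le\mathrm{Tr}D_{i-1}-\mathrm{Tr}D_i+\frac1{(1-\overline\mu)\underline G},\qquad i\ge2.$$

We sum these inequalities and use $\mathrm{Tr}D_1\le\mathrm{Tr}A_1$, $\mathrm{Tr}D_{k+1}\ge0$ and $\hat a_i/b_i\le\overline G$. □

The next lemma is a known weighted form of Hardy's inequality, cf. [1]. We include its short proof.

**Lemma 2.3.** *If $v_i>0$ and $v_1+\dots+v_j\le Wj$ for all $j$, then $S_k\le6W\sum_{i=1}^k\mu_i/v_i$.*

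**Proof.** Summation by parts yields $\sum_{i\le j}v_i/\sqrt i\le W\sum_{i\le j}1/\sqrt i\le2W\sqrt j$. By the Schwarz inequality,

$$\Big(\frac1j\sum_{i\le j}\sqrt{\mu_i}\Big)^2\le2Wj^{-3/2}\sum_{i\le j}\sqrt i\,\frac{\mu_i}{v_i}.$$

It remains to sum over $j\le k$ and use $\sum_{j\ge i}j^{-3/2}\le3/\sqrt i$. □

**Theorem 2.1.** *Consider method (2.1) with (1.1)–(1.2), under Assumptions 2.1 and 2.2. Then*

$$f_{k+2}-f^\star\le(f_2-f^\star)\exp\Big(-\frac{\varepsilon_1(1-\varepsilon_2)}{3\kappa W}\,S_k\Big),\qquad k\ge1.\tag{2.4}$$

*Hence $x_k\to x^\star$ if $S_k\to\infty$, in particular if $\mu_k$ is nonincreasing and $\sum\mu_k=\infty$.*

**Proof.** Put $v_i=a_{i+1}/b_{i+1}$. Since $c/b\ge b/a$ by the Schwarz inequality, (2.3) gives

$$f_{i+2}-f^\star\le\Big(1-\frac{2\varepsilon_1(1-\varepsilon_2)}\kappa\,\frac{\mu_i}{v_i}\Big)(f_{i+1}-f^\star).$$

Now use $1-t\le\exp(-t)$, Lemma 2.2 and Lemma 2.3. □

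Note that Theorem 2.1 allows most of the shifts to be zero. For instance, $S_k\to\infty$ if $\mu_k=1/2$ when $k$ is a perfect square and $\mu_k=0$ otherwise. In the plane, the distribution of the shifts does not matter at all.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $N=2$ and $\sum\mu_k=\infty$. Then $x_k\to x^\star$.*

**Proof.** Suppose the contrary. Since $f_k$ decreases, $|g_k|$ is then bounded away from zero. From (1.1) and (2.3) we obtain $s_k\to0$, $y_k\to0$ and $g_k^Ts_k/|s_k|\to0$. Thus both $s_k$ and $s_{k+1}$ are asymptotically orthogonal to $g_k$. For $N=2$ this means that $s_{k+1}/|s_{k+1}|=\pm s_k/|s_k|+o(1)$. The Schwarz inequality and $H_+y=s$ now give, for large $k$,

$$c_+\ge\frac{(s_+^Ty)^2}{b}\ge\frac{|s_+|^2\,b}{4|s|^2}\ge\frac{b_+}{4\kappa}.$$

By (2.3), $f_{k+1}-f_{k+2}$ is at least a fixed positive multiple of $\mu_k$. This is impossible, because $f$ is bounded below. □

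### 2.2 Superlinear convergence

We use the trace and determinant function of Byrd and Nocedal [2], applied to $A_k$, and the approach of Dennis and Moré [4]. The passage from a bounded sum to a rate through the inequality of means follows [8]. The essential point is that the shift enters the decrease of $f$ to first order, but the deterioration of $A_k$ only to second order.

**Theorem 2.3.** *Consider method (2.1) with (1.1)–(1.2), under Assumptions 2.1–2.3. Suppose that $\|G(x)-G(x^\star)\|=O(|x-x^\star|^\beta)$ for some $\beta>0$, that $\mu_k$ is positive and nonincreasing, and that*

$$P_k\triangleq\sum_{i=1}^k\mu_i^2=o(k\mu_k).\tag{2.5}$$

*Then $|x_k-x^\star|^{1/k}\to0$. If moreover $\sum\mu_k^2<\infty$, then $t_k=1$ for large $k$ and $|x_{k+1}-x^\star|/|x_k-x^\star|\to0$.*

**Proof.** Let $G_\star=G(x^\star)$, and let $C$ denote various constants independent of $k$. Condition (2.5) implies $k\mu_k\to\infty$ and $\mu_k\to0$. Thus $M_k/\ln k\to\infty$, and by (2.4) the error $|x_k-x^\star|$ decays faster than any power of $k$. In particular,

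$$|s_k-G_\star^{-1}y_k|\le C\mu_k|y_k|.\tag{2.6}$$

(a) *Deterioration of $A_k$.* Put $A'=G_\star^{1/2}AG_\star^{1/2}$, $s'=G_\star^{1/2}\tilde s$, $y'=G_\star^{-1/2}y$, and

$$\Psi=\mathrm{Tr}A'-\ln\det A'>0,\qquad\alpha=\tilde b/|y'|^2,\qquad\omega=\bar a/|y'|^2.$$

Since $\det A_+=(\tilde b/\bar a)\det A$, update (2.1) gives

$$\Psi_+-\Psi=\alpha-1-\ln\alpha+\frac{|s'-\alpha y'|^2}{\tilde b}-\Gamma,\qquad\Gamma\triangleq\omega-1-\ln\omega+\frac{|A'y'-\omega y'|^2}{\bar a}\ge0.$$

By (2.6), $|s'-y'|\le C\mu|y'|$, so that $\Psi_+-\Psi\le C\mu^2-\Gamma$. Therefore

$$\Psi_{k+1}+\sum_{i=1}^k\Gamma_i\le CP_k.\tag{2.7}$$

The elementary bounds $\omega-1-\ln\omega\ge(\omega-1)^2/(2\max\{1,\omega\})$ and $\omega\le2(1+\Gamma)$ yield $|A'y'-y'|^2\le4\Gamma(1+\Gamma)|y'|^2$. With $\Delta_k=\Gamma_k+\mu_{k-1}^2$, $k\ge2$, we get from (2.6)

$$|H_ky_k-s_k|^2\le C\Delta_k(1+\Delta_k)|y_k|^2.\tag{2.8}$$

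Define $\vartheta=(a-2b+c)/b=(Hy-s)^TB(Hy-s)/b$. As $\|B\|\le1/\zeta$, it follows that

$$\vartheta_k\le C\Delta_k(1+\Delta_k)/\mu_{k-1}.\tag{2.9}$$

(b) *For large $k$ we have $Q_+\le C\vartheta Q$.* Monotonicity of $\mu_k$ gives $\sigma\le\kappa\zeta$. Together with $\sigma^2\hat a/\tilde b=\sigma\mu/(1-\mu)$, this shows that

$$Q_+=g_+^TDg_++\sigma|g_+|^2+\frac{(\tilde s^Tg_+)^2}{\tilde b}\le g_+^TDg_++C\zeta|g_+|^2+C\frac{(s^Tg_+)^2}b.\tag{2.10}$$

From $ac\ge b^2$ we obtain $c/b+b/c\le2+\vartheta$. Further, $c/b=-g^Td/d^T\hat Gd$, where $\hat G=G_\star+o(1)$ is the mean Hessian along the step. If $\vartheta\le1$, this implies $|d|\le C|g|\to0$, and Taylor's formula gives

$$f(x+d)-f(x)=\Big(1-\frac b{2c}+o(1)\Big)g^Td,\qquad\nabla f(x+d)^Td=\Big(1-\frac bc+o(1)\Big)g^Td.$$

Hence there is $\vartheta^\circ\in(0,1]$ such that, for large $k$, the inequality $\vartheta_k\le\vartheta^\circ$ forces $t_k=1$.

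If $\vartheta\le\vartheta^\circ$, we thus have $g_+=y-Bs$, $Q=c$ and $g_+^THg_+=\vartheta b\le3\vartheta Q$. Also $(s^Tg_+)^2\le c\,\vartheta b$ by the Schwarz inequality. The claim follows from (2.10).

If $\vartheta>\vartheta^\circ$, we use $g_+^TDg_+=g^TDg\le Q$ and $\zeta|g_+|^2\le\kappa\zeta|g|^2\le\kappa Q$. By (2.3), $(s^Tg_+)^2\le C(s^Tg)^2=CcQ$. Thus $Q_+\le C(1+c/b)Q\le C(3+\vartheta)Q$, which again proves the claim.

(c) *The rates.* Let (b) hold from index $k_1\ge2$ on. By (2.7), (2.9) and the inequality between the geometric and arithmetic means,

$$Q_{k+1}\le Q_{k_1}\Big(\frac{CP_k}{k\mu_k}\Big)^{k-k_1+1},\qquad k\ge2k_1.$$

Since $|x_{k+1}-x^\star|^2\le CQ_{k+1}/\mu_k\le CkQ_{k+1}$, the first assertion follows from (2.5).

If $P_k$ is bounded, then $\Psi_k$ is bounded and $\Delta_k\to0$ by (2.7). Hence $\|B_k\|\le\|A_k^{-1}\|\le C$, and (2.8) gives $\vartheta_k\to0$. Thus $t_k=1$ for large $k$, and $|g_+|=|B(Hy-s)|=o(|s|)=o(|g|)$ by (2.3). □

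### 2.3 Slow convergence and nonconvergence

We now show that the shift can be the only source of progress, in the sense that $f_k-f^\star$ need not decay faster than exponentially in $M_k$. We first construct points and gradients in the plane that obey (1.2) and (2.1), and then interpolate them by a function close to $|x|^2/2$.

Three ingredients are taken from the example for the classical DFP method in [5]: a spiral with radial gradients, a correction of every second gradient, and interpolation by cutoff functions. The orbit in [5] follows one particular asymptotic expansion of the VM matrix. To accommodate arbitrary, possibly irregular, shifts $\mu_k\to0$, we instead prescribe the angles between consecutive steps and control a single entry of the matrix from above.

Step $k$ is described by an orthonormal basis $u_k,n_k$ of $\mathcal R^2$ and by numbers $p_k>0$, $h_k>\varphi_k\ge0$, $\lambda_k>0$ and $w_k$:

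$$x_k=p_k(n_k-h_ku_k),\qquad x_{k+1}=p_k(n_k-\varphi_ku_k),\qquad y_k=\lambda_k|s_k|(u_k+w_kn_k).\tag{2.11}$$

Thus $s_k=|s_k|u_k$, and choosing the stepsize means choosing $\varphi_k$. After the step, the basis is turned by an angle $\psi_k\ge0$:

$$u_{k+1}=u_k\cos\psi_k-n_k\sin\psi_k,\qquad n_{k+1}=u_k\sin\psi_k+n_k\cos\psi_k.$$

If $\psi_k+\arctan\varphi_k<\pi/2$, then $p_{k+1}>0$ and

$$h_{k+1}=\tan(\psi_k+\arctan\varphi_k).\tag{2.12}$$

We put $E_k=n_k^TD_kn_k$ and $q_k=n_k^TH_{k+1}n_k>0$.

**Lemma 2.4.** *For a step (2.11) followed by update (2.1),*

$$q=E+\sigma+\frac{\sigma^2\lambda w^2}{1-\mu},\qquad\sigma=\frac\mu{\lambda(1+w^2)}.\tag{2.13}$$

*If $g_+=(1+e_+)x_+$ with $e_+\ge0$, and $1+\varphi w>0$, then*

$$d_+=(1+e_+)\,p\,q\,(1+\varphi w)(Fu-n),\qquad F\triangleq w+\frac\varphi{\lambda q(1+\varphi w)}.\tag{2.14}$$

*In particular, $d_+$ is a positive multiple of $u_+$ if $F=\cot\psi$, $0<\psi<\pi/2$.*

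**Proof.** Relations (2.13) follow from $b=\lambda|s|^2$, $\hat a=\lambda^2|s|^2(1+w^2)$ and $n^T\tilde s=-\sigma\lambda w|s|$. Since $y^TH_+n=s^Tn=0$, we have $H_+n=q(n-wu)$. Applying $H_+$ to the identity $n-\varphi u=(1+\varphi w)n-\varphi y/(\lambda|s|)$, we obtain (2.14). □

**Lemma 2.5.** *Consider two consecutive steps (2.11). If $\psi\le1/10$, $\mu\le\psi^2/100$ and $|w_+|\le1$, then*

$$E_+\le E\exp(-2w_+\psi+5\psi^2).\tag{2.15}$$

**Proof.** Let $m=n-wu$. From $Dy=0$ we get $D=Emm^T$. The vector $\tilde n=n+\xi u$, where $\xi=\mu w/(1+w^2-\mu)$, is orthogonal to $\tilde s$. Moreover, $|\xi|\le\mu$ and $m^T\tilde n=1-w\xi\in(0,1]$. Therefore

$$E_+(m_+^T\tilde n)^2=\tilde n^TD_+\tilde n\le\tilde n^TA_+\tilde n=\tilde n^TD\tilde n\le E.$$

Here $m_+^T\tilde n=\cos\psi+w_+\sin\psi+\xi(\sin\psi-w_+\cos\psi)=1+t$, with $|t-w_+\psi|\le\psi^2$ and $|t|\le1.1\psi$. The inequality $\ln(1+t)\ge t-t^2$ gives (2.15). □

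Next we prescribe the angles and the gradient corrections. Let a sequence $\mu_k\in[0,1)$ with $\mu_k\to0$ be given, and put

$$\theta=\min\{\varepsilon_2,1-\varepsilon_2\}/5\le1/10.$$

Take a small $\tau_0>0$, and then $k_0\ge3$ such that $\sqrt{\mu_i}\le\theta\tau_0$ for $i\ge k_0-1$. In the rest of this subsection, $o(1)$ denotes quantities that tend to zero as $\tau_0\to0$, uniformly in the iteration index.

*Cycle* $j\ge0$ consists of steps $k$ and $k+1$, where $k=k_0+2j$. Let

$$\nu_j=\theta^{-1}\max\{\sqrt{\mu_i}:\ k-1\le i\le k+2\}.$$

We call the cycle *active* if $\nu_j\le\tau_j$ and *passive* otherwise, and we define recursively

$$\begin{array}{lll}e_{k+1}=\tau_j^2\ln^2\tau_j,&\tau_{j+1}=\tau_j\exp(-\theta e_{k+1}/8)&\text{in an active cycle},\\[2pt] e_{k+1}=0,&\tau_{j+1}=\tau_j\exp(13\nu_j^2)&\text{in a passive cycle}.\end{array}\tag{2.16}$$

In both cases $e_k=0$ and

$$\psi_{k-1}=\max\{2\tau_j,\sqrt{\mu_{k-1}}/\theta,\sqrt{\mu_k}/\theta\},\qquad\psi_k=\max\{\tau_j,\sqrt{\mu_k}/\theta,\sqrt{\mu_{k+1}}/\theta\}.\tag{2.17}$$

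For $i\ge k_0$, the gradients will be $g_i=(1+e_i)x_i$.

**Lemma 2.6.** *If $\tau_0$ is small enough, then $\tau_j\le2\tau_0$, $\tau_j\to0$ and*

$$\sum_{i=k_0-1}^k\psi_i^2\le C_\theta(1+M_k),\qquad k\ge k_0,\tag{2.18}$$

*where $C_\theta$ depends only on $\theta$. If $\mu_k=O(1/k)$, then $\tau_j=O(j^{-1/2})$.*

**Proof.** An active cycle decreases $\tau_j$, and a passive one gives $\tau_{j+1}\le2\nu_j$. Hence $\tau_j\le2\tau_0$. Let $\epsilon>0$, and consider $j$ so large that $\nu_j\le\epsilon$ from then on. As long as $\tau_j>\epsilon$, the cycles are active and each reduces $\ln\tau_j$ by at least $\theta\epsilon^2/8$. Once $\tau_j\le2\epsilon$, this bound persists. Thus $\tau_j\to0$.

By (2.16), the number $1/\ln(1/\tau_j)\in(0,1)$ decreases by at least $\theta\tau_j^2/16$ in an active cycle. It increases by at most $13\nu_j^2$ in a passive cycle, in which also $\tau_j<\nu_j$. Therefore

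$$\sum_{j\le J}\tau_j^2\le\frac{16}\theta+\Big(1+\frac{208}\theta\Big)\sum_{j\le J}\nu_j^2.$$

In cycle $j$ we have $\psi_{k-1}^2+\psi_k^2\le5\tau_j^2+2\nu_j^2$. Each $\mu_i$ enters at most two of the numbers $\nu_j$, and $M_{k+3}\le M_k+3$. This proves (2.18).

Finally, $\tau_{j+1}^{-2}\ge\min\{\tau_j^{-2}+1,\ \nu_j^{-2}/4\}$ for small $\tau_0$, which yields the last assertion by induction. □

The first $l=k_0-1$ steps, in which the shifts may be large, are taken along one line. Given $\zeta_1\ge0$, we put $\delta=\theta\tau_0^2/(1+\zeta_1)$ and start from the matrix $\delta I$ and the shift $\delta\zeta_1$, so that $H_1=\theta\tau_0^2I$. The factor $\delta$ will be removed later by scaling $f$.

Let $L\ge1/\tau_0$ be large. For $k\le l$ we use a fixed basis $u,n$ and put $p_k=1$, $h_k=L^{k_0-k}$. Thus $\varphi_k=h_{k+1}$ for $k<l$, while $\varphi_l\in[0,1]$ is still free. The gradients are

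$$g_k=-z_ku\quad(k\le l),\qquad z_l=L,\qquad z_{k-1}=z_k\frac{h_{k-1}-\varphi_k}{h_k-\varphi_k}\quad(2\le k\le l).\tag{2.19}$$

Then $d_1$ is a positive multiple of $s_1$. For $2\le k\le l$, the relation $H_ky_{k-1}=s_{k-1}$ and (2.19) give $d_k=(h_k-\varphi_k)u=s_k$, so these steps have $t_k=1$. Furthermore, $A_kn=\delta n$ for $k\le l$, and $z_k/h_k\to1$ as $L\to\infty$, uniformly in $\varphi_l$.

**Lemma 2.7.** *If $\tau_0$ is small enough, then the numbers $\varphi_i>0$, $i\ge l$, can be chosen so that $F_i=\cot\psi_i$, $w_i=o(1)$ and*

$$q_i\le\tfrac32\theta\psi_i^2,\qquad\varphi_i=(1+o(1))\,q_i/\psi_i\le2\theta\psi_i,\qquad i\ge l,\tag{2.20}$$

$$\psi_{i-1}\le h_i\le2\psi_{i-1},\qquad\varphi_i\le2\theta h_i,\qquad i\ge k_0.\tag{2.21}$$

**Proof.** We proceed by induction over the cycles, and prove at the same time that

$$E_{k-1}\le\theta\tau_j^2,\qquad k=k_0+2j.\tag{2.22}$$

Since $A_i$ is positive definite, $F_i$ depends continuously on $\varphi_i$ in the intervals considered below.

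(a) *Step $l$.* For $\varphi_l\in[0,1]$ we have $y_l=(L-\varphi_l)u+n$, so $\lambda_l=1$ and $w_l=o(1)$. Also $E_l\le n^TA_ln=\delta$, which gives (2.22) for $j=0$. By (2.13), $q_l=E_l+(1+o(1))\mu_l\le\frac32\theta\tau_0^2$. As $\psi_l=2\tau_0$, we get $F_l<\cot\psi_l$ at $\varphi_l=0$ and $F_l>\cot\psi_l$ at $\varphi_l=1$. Hence $F_l=\cot\psi_l$ has a solution. It satisfies (2.20), because this equation can be written as

$$\varphi=\lambda q(1+\varphi w)(\cot\psi-w).\tag{2.23}$$

(b) *The steps of cycle $j$.* Assume (2.22), and take first $i=k$ and then $i=k+1$. By (2.12) and by (2.20) for the previous step,

$$h_i=(1+o(1))(\psi_{i-1}+\varphi_{i-1}),\qquad\psi_{i-1}\le h_i\le2\psi_{i-1}.$$

From (2.17) and $2\tau_{j+1}\ge\tau_j$ we have $\min\{\psi_{i-1},\psi_i\}\ge\max\{\tau_j,\sqrt{\mu_i}/\theta\}$. For every $\varphi_i\in[0,2\theta h_i]$, relations (2.11) give

$$\lambda_i=1+\frac{e_ih_i-e_{i+1}\varphi_i}{h_i-\varphi_i}=1+o(1),\qquad w_i=\frac{e_{i+1}-e_i}{\lambda_i(h_i-\varphi_i)}=o(1).\tag{2.24}$$

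Lemma 2.5 yields $E_i\le(1+o(1))E_{i-1}\le(1+o(1))\theta\tau_j^2$. Hence, by (2.13),

$$q_i=E_i+(1+o(1))\mu_i\le\tfrac32\theta\min\{\psi_{i-1},\psi_i\}^2.\tag{2.25}$$

At $\varphi_i=0$ we have $F_i=o(1)<\cot\psi_i$. At $\varphi_i=2\theta h_i$ we have $F_i\ge(4/3-o(1))/\psi_i>\cot\psi_i$. We choose an intermediate value with $F_i=\cot\psi_i$. Then (2.21) holds, and (2.20) follows from (2.23) and (2.25).

(c) *The bound $E_{k+1}\le\theta\tau_{j+1}^2$.* In a passive cycle, $w_k=w_{k+1}=0$, $\psi_{k-1}\le2\nu_j$ and $\psi_k\le\nu_j$. Thus (2.15) gives $E_{k+1}\le\theta\tau_j^2\exp(25\nu_j^2)\le\theta\tau_{j+1}^2$.

In an active cycle, write $\tau=\tau_j$ and $e=e_{k+1}$. Then

$$\psi_{k-1}=2\tau,\qquad\psi_k=\tau,\qquad\psi_{k+1}=2\tau_{j+1}=(2+o(1))\tau.$$

Suppose that $E_{k+1}>\theta\tau_{j+1}^2$. Since $E$ grows at most by a factor $1+o(1)$ in one step, each of $E_{k-1},E_k,E_{k+1}$ then equals $(1+o(1))\theta\tau^2$. The corresponding shifts $\mu_i$ are at most $\theta^2\tau^2$, so $q_i/(\theta\tau^2)$ lies between $1-o(1)$ and $1+\theta+o(1)$ for these three indices. By (2.20),

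$$\varphi_{k-1}\le0.6\,\theta\tau,\qquad\varphi_k\ge0.9\,\theta\tau,\qquad\varphi_{k+1}\le0.6\,\theta\tau.$$

Consequently,

$$h_k-\varphi_k\le(2-0.3\,\theta+o(1))\tau,\qquad h_{k+1}-\varphi_{k+1}\ge(1+0.3\,\theta-o(1))\tau.$$

For small $\tau_0$, (2.24) now gives $w_k\psi_{k-1}\ge e$ and $w_{k+1}\psi_k\ge-(1-\theta/4)e$. Two applications of (2.15) yield

$$E_{k+1}\le\theta\tau^2\exp(-\theta e/2+25\tau^2)\le\theta\tau^2\exp(-\theta e/4)=\theta\tau_{j+1}^2,$$

because $e/\tau^2=\ln^2\tau\ge100/\theta$. This contradiction completes the induction. □

By Lemmas 2.4 and 2.7, the constructed points and gradients satisfy (1.2) and (2.1) with positive stepsizes. Put $r_i=|x_i|$. For $i\ge k_0$, step $i$ advances the polar angle by $\arctan h_i-\arctan\varphi_i$, always in the same sense, and $r_i^2/r_{i+1}^2=(1+h_i^2)/(1+\varphi_i^2)$. Therefore (2.21) implies

$$\tfrac12\psi_{i-1}\le\arctan h_i-\arctan\varphi_i\le2\psi_{i-1},\qquad\tfrac14\psi_{i-1}^2\le\ln\frac{r_i}{r_{i+1}}\le2\psi_{i-1}^2.\tag{2.26}$$

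**Lemma 2.8.** *Let $\tau_0$ be small enough and let cycle $j$ be active, $k=k_0+2j$. Then $|x_i-x_{k+1}|\ge r_{k+1}\tau_j/7$ for all $i\ne k+1$.*

**Proof.** For $i<k_0$ this is clear, since $r_i\ge L$ and $r_{k+1}\le2$. Let $i\ge k_0$, and consider the total polar angle swept between $x_i$ and $x_{k+1}$. It is at least $\tau_j/2$ by (2.26). If it does not exceed $\pi$, the distance is at least $r_{k+1}\sin(\tau_j/2)$, which suffices.

Otherwise, the path between the two points contains a sequence of consecutive steps, beginning or ending at $x_{k+1}$, that sweeps an angle between $\pi$ and 4. The corresponding angles $\psi$ in (2.26) have a sum between $\pi/2$ and 8. By (2.16) and (2.17), the change of $\ln\tau$ in a cycle with first step $k'$ is $o(1)(\psi_{k'-1}+\psi_{k'}+\psi_{k'+1})$. Hence $\ln\tau$ varies by $o(1)$ along these steps, and all their angles $\psi$ are at least $\tau_j/2$. The second part of (2.26) gives $|\ln(r_i/r_{k+1})|\ge\pi\tau_j/16$, and the assertion follows. □

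**Theorem 2.4.** *Let $N\ge2$, $\kappa_0>1$, $A_1=I$ and $\zeta_1\ge0$, and let $\mu_k\in[0,1)$ be any sequence tending to zero. For any constants $\varepsilon_1,\varepsilon_2$ admitted in (1.1), there are a function $f$ satisfying Assumption 2.1 with $\kappa\le\kappa_0$, a point $x_1$, and stepsizes satisfying (1.1), $g_{k+1}^Td_k<0$ and Assumption 2.3, for which method (1.2), (2.1) gives*

$$f_k-f^\star\ge C_1\exp(-C_2M_k),\qquad k\ge1.\tag{2.27}$$

*Here $C_1>0$, and $C_2$ depends only on $\varepsilon_2$. If $\sum\mu_k<\infty$, the Hessian of $f$ is Hölder continuous with every exponent $\beta\in(0,1)$. If $\mu_k=O(1/k)$, it is Hölder continuous with some exponent $\beta>0$.*

**Proof.** Let first $N=2$, and use the sequences constructed above.

(a) *Interpolation.* We have $g_i\ne x_i$ only for $i<k_0$ and at the middle points of active cycles. Put $R_i=r_i/4$ in the first case, and $R_i=r_i\tau_j/20$ at the middle point of an active cycle $j$. By Lemma 2.8, and since $L$ is large, the closed balls with centres $x_i$ and radii $R_i$ are disjoint. They contain neither other iterates nor the origin. Let $\chi$ be a $C^\infty$ function that equals one near the origin and vanishes outside the unit ball. Define

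$$f(x)=\tfrac12|x|^2+\sum_{i:\ g_i\ne x_i}\chi\Big(\frac{x-x_i}{R_i}\Big)(g_i-x_i)^T(x-x_i).\tag{2.28}$$

The Hessian of the $i$-th term is $O(|g_i-x_i|/R_i)$. For $i<k_0$ this tends to zero as $L\to\infty$. For an active cycle it is $O(\tau_j\ln^2\tau_j)$, which is uniformly small and tends to zero as $j\to\infty$. As the supports are disjoint, the series converges uniformly together with its first and second derivatives.

Thus $f\in C^2$, $\nabla f(x_i)=g_i$ and $f(x_i)=r_i^2/2$. For small $\tau_0$ and large $L$, Assumption 2.1 holds with $\kappa\le\kappa_0$ and $\overline G\le2$. Moreover, $x^\star=0$ and $f^\star=0$.

(b) *Line search.* The ratio $g_{i+1}^Ts_i/g_i^Ts_i$ lies in $(0,3\theta]\subset(0,\varepsilon_2)$. This follows from (2.21) for $i\ge k_0$, and from (2.19) with large $L$ for $i<k_0$. Further,

$$f_{i+1}-f_i=\tfrac12(x_i+x_{i+1})^Ts_i\le\tfrac12x_i^Ts_i\le\varepsilon_1g_i^Ts_i,$$

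because $g_i^Ts_i/x_i^Ts_i$ equals $1+e_i$ or $z_i/h_i$, and is therefore as close to one as we wish. Hence (1.1) holds.

For $2\le i\le l$ we have $t_i=1$. For $i\ge l$, relations (2.14) and (2.20) give

$$\frac{|d_{i+1}|^2}{-g_{i+1}^Td_{i+1}}=\frac{q_i(1+\varphi_iw_i)}{\sin\psi_i\,(\sin\psi_i+\varphi_i\cos\psi_i)}\le2\theta,$$

and the same bound holds for $d_1$, since $H_1=\theta\tau_0^2I$. In all these iterations $\nabla f(x+d)^Td\le(1-4\theta)g^Td<\varepsilon_2g^Td$, so the unit stepsize violates (1.1). Assumption 2.3 is therefore satisfied.

(c) *Rate and smoothness.* Inequality (2.27) follows from $f_k=r_k^2/2$, (2.26) and (2.18).

The term of (2.28) belonging to an active cycle has second derivatives $O(\tau_j\ln^2\tau_j)$ and third derivatives $O(\tau_j\ln^2\tau_j/R_i)$. The $\beta$-Hölder constant of its Hessian is thus

$$O\big(r_i^{-\beta}\tau_j^{1-\beta}\ln^2\tau_j\big).\tag{2.29}$$

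Any two points meet at most two supports, so it suffices that (2.29) is bounded. If $\sum\mu_k<\infty$, then $\inf r_i>0$ by (2.27), and every $\beta<1$ is admissible. If $\mu_k=O(1/k)$, then (2.27) and Lemma 2.6 give $1/r_i=O(j^C)=O(\tau_j^{-2C})$ for some $C>0$, and every $\beta<1/(1+2C)$ is admissible.

(d) *Starting matrix and dimension.* Replacing $f$ by $\delta f$ and dividing all $A_k$ and $\zeta_k$ by $\delta$ leaves the directions, stepsizes and relative shifts unchanged. This gives $A_1=I$ and the prescribed $\zeta_1$. For $N>2$, add $\delta|x'|^2/2$, where $x'$ denotes the remaining variables, and start with $x'=0$. The matrices remain block diagonal and the iterates stay in the plane. □

Note that the steps in Theorem 2.4 also satisfy the strong Wolfe conditions.

## 3 Choice of the shift parameter

Fix $N\ge2$, $A_1=I$, $\zeta_1\ge0$ and the constants in (1.1). We say that a sequence $\mu_k$ *guarantees* a property if method (1.2), (2.1) has it for every function satisfying Assumption 2.1, every starting point and all stepsizes satisfying (1.1).

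**Corollary 3.1.** *Let $0\le\mu_k\le\overline\mu<1$, and suppose that $\mu_k$ is nonincreasing or that $N=2$. Then the sequence guarantees $x_k\to x^\star$ if and only if*

$$\sum_{k=1}^\infty\mu_k=\infty.$$

*The criterion is the same if we admit only Hölder continuous Hessians and only line searches satisfying Assumption 2.3.*

**Proof.** Sufficiency is contained in Theorems 2.1 and 2.2. A summable sequence tends to zero, and (2.27) then gives $\inf f_k>f^\star$. □

**Corollary 3.2.** *Let $\mu_k\in[0,1)$ be nonincreasing. Under Assumption 2.1, every run of the method satisfies $f_k-f^\star\le C_3\exp(-C_4M_k)$ with some $C_3,C_4>0$. If $\mu_k\to0$, some run satisfies the opposite bound (2.27). In particular, the sequence guarantees R-linear convergence if and only if $\inf\mu_k>0$.*

**Proof.** Use (2.4) with $S_k\ge M_k\ge M_{k+2}-2$, and Theorem 2.4. If $\mu_k\to0$, then $M_k=o(k)$. □

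Among nonincreasing sequences, the positive lower bound on $\mu_k$ assumed in [9], [10] is thus exactly the condition for a guaranteed linear rate, while convergence alone needs much less.

Table 1 gives the worst-case behaviour of $f_k-f^\star$ for shifts that decay like a power of $k$. Condition (2.5) holds for all $0<p<1$, since $P_k=O(k^{1-2p}+\ln k)$. The constants hidden in $\Theta$ depend on the problem and on the parameters.

| Exponent | Continuous Hessian | Hölder continuous Hessian |
|---|---|---|
| $0<p\le1/2$ | $\exp(-\Theta(k^{1-p}))$ | R-superlinear |
| $1/2<p<1$ | $\exp(-\Theta(k^{1-p}))$ | Q-superlinear |
| $p=1$ | $k^{-\Theta(1)}$ | $k^{-\Theta(1)}$, attained for some $\beta>0$ |
| $p>1$ | can fail | can fail, for every $\beta<1$ |

Table 1 ($\mu_k=\mu_1k^{-p}$, $0<\mu_1<1$, $A_1=I$, $N\ge2$, Assumptions 2.1 and 2.3)

Any exponent $1/2<p<1$ therefore gives global and Q-superlinear convergence on the class of functions for which the classical DFP method was shown to fail in [5]. These are worst-case statements, and we have made no numerical experiments.

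Two cases are not decided here. The first is that of nonmonotone sequences with $\sum\mu_k=\infty$ and bounded $S_k$, when $N\ge3$. The second is that of summable shifts for functions with Lipschitz continuous Hessian, which Theorem 2.4 does not cover.
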